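# Lay Cable While the Sun Shines: An $O(m^{1/3})$-Approximation for Stochastic Single-Sink Buy-at-Bulk with $m$ Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who installs a network before the traffic is known must decide where to build and also how much capacity to buy. We study this question for single-sink buy-at-bulk with any number of cable types and splittable flows. There are two stages and $m$ explicitly listed scenarios, each with its own demands and one inflation factor for all cable prices.

We give a deterministic LP rounding algorithm with ratio $O(\min\{m^{1/3},\log n/\log\log n\})$ on $n$-vertex graphs, and with constant ratio on graphs that exclude a fixed minor. If the first stage and every scenario have separate budgets, we either prove them infeasible or meet all of them within a factor $O(m^{1/3})$. The exponent $1/3$ is tight for our relaxation. The main new tool is a one-sided form of Lipschitz extension into $\ell_1^m$, arranged so that its loss is paid only once over all cable types.

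## 1. Introduction

Transmission capacity is sold in cables, and large cables are cheaper per unit than small ones. When demands are known, a cable type can be replaced, within a factor of two, by a fixed charge for opening an edge plus a charge for each unit of flow. Gupta, Ravi and Sinha [18] carried this second description over to two-stage stochastic optimization. In their model, edges are opened in advance, and flow is paid for once it appears.

Under uncertainty the two descriptions are no longer equivalent. A cable bought today is paid for in full whether or not it is used, and its capacity limits what it can carry tomorrow. A good plan therefore lets different scenarios use the same capacity, possibly along very different routes. This paper gives approximation algorithms for this capacity-planning problem.

### 1.1. Stochastic Single-Sink Buy-at-Bulk

The input is a connected undirected graph on $n$ vertices $V$, with positive edge lengths $c_e$, a root $r$, and a list of cable types. A cable of type $j$ on edge $e$ has capacity $u_j>0$ and costs $\sigma_jc_e>0$. Any number of cables may be laid on an edge.

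Scenario $k\in\{1,\dots,m\}$ has probability $p_k>0$, an inflation factor $\lambda_k>0$, and demands $d^k(v)\ge0$ for $v\ne r$. Its set of *terminals* is $S_k=\{v:d^k(v)>0\}$, and its *weight* is $w_k=p_k\lambda_k$.

A solution consists of first-stage cables $X$ and recourse cables $Y^k$. For every $k$, the cables $X+Y^k$ must support a flow that takes $d^k(v)$ units from each $v$ to $r$. We minimize
$$\mathrm{cost}(X)+\sum_k w_k\,\mathrm{cost}(Y^k),$$
where costs are measured at first-stage prices.

Treating the scenarios separately gives an $O(m)$-approximation, and tree embeddings [3, 11] give $O(\log n)$. We know of no better published bound, even for one cable type and no recourse.

**Theorem 1** *Stochastic Single-Sink Buy-at-Bulk has a deterministic polynomial-time algorithm with approximation ratio $O(\min\{m^{1/3},\log n/\log\log n\})$. On graphs excluding a fixed minor, its ratio is $O(1)$. These bounds do not depend on the cable types or the inflation factors.*

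The guarantee holds against a linear programming bound $\Lambda$, defined in §3.1. An example shows that no rounding of this relaxation has a better dependence on $m$.

**Theorem 2** *For every cube $m\ge64$, there is an instance with $m$ scenarios and one cable type whose optimum is $\Omega(m^{1/3})\Lambda$.*

### 1.2. Bounding the Risk

A plan with small expected cost may still be ruinous in one scenario. Following [18], we let the planner impose a separate budget on each outcome.

**Theorem 3** *Let positive budgets $B_0,\dots,B_m$ be given. In polynomial time, one can either prove that no solution has $\mathrm{cost}(X)\le B_0$ and $\mathrm{cost}(Y^k)\le B_k$ for all $k$, or find a solution that exceeds each budget by a factor of at most $O(m^{1/3})$.*

### 1.3. Our Techniques

For each cable type and each stage, the algorithm chooses a *core*, the set of vertices at which such cables may end. It then finds the cheapest fractional capacities on the cores and rounds them. The difficulty is to show that restricting attention to the cores loses little.

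1. The dual of the restricted program is a Lipschitz map into $\ell_1^m$, defined on the cores. To compare it with the optimum, we need a map defined everywhere. Since all flow goes to one sink, a coordinatewise *upper bound* can stand in for an extension. We control the $m^{2/3}$ largest coordinates and cover the others by one common function. Each part loses $m^{1/3}$.
2. Recourse interferes with this argument, because flow may leave the first-stage network for a larger cable bought later. We therefore use an exact extension at one in every $m^{1/3}$ cable types. Flow that leaves early is charged to its own scenario.

### 1.4. Modeling Choices and Generality

Flows may split, and they are chosen after the scenario is revealed. Inflation may be correlated with demand, but within a scenario it affects all cable types equally. In this last respect the model is narrower than that of [18], where the fixed and per-unit charges inflate separately.

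With $m=1$ we recover deterministic single-sink buy-at-bulk. With one very large cable we recover the Stochastic Steiner Tree problem. If all $w_k\ge1$, recourse is useless, and we seek the cheapest single network that can serve each of $m$ traffic patterns.

## 2. Related Work

**Stochastic network design:** The closest work is [18], which rounds a linear program for Stochastic Steiner Tree with a guarantee in each scenario. We borrow its critical radii and its budget model. We also use the principle, found in [18, 19, 25], of buying early whatever is needed by scenarios of total weight at least one. Sampling algorithms for stochastic connectivity problems appear in [17]. In the network problems of these papers, a purchased edge has unlimited capacity.

**Robust capacity planning:** Installing integer capacities for a list of single-commodity demand patterns has been studied through exact methods, heuristics and special cases [2, 7]. For multicommodity demands given by a polytope, even the fractional problem is hard to approximate within any constant [1].

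**Deterministic buy-at-bulk:** The first constant ratio for a single sink is due to Guha, Meyerson and Munagala [16], whose pruning of cable types we use. Talwar [26] obtained a constant by LP rounding. Our lower bound splits the cost into rent-or-buy costs, as in Goel and Post [14].

**Extension and sparsification:** Makarychev and Makarychev [22] related the removal of non-terminal vertices to Lipschitz extension. The use of random signs to pass from $\ell_1$ to $\ell_2$ is classical. Our tight example is modeled on lower bounds for extension from Euclidean subspaces of $L_1$ [20]. The random choice of checkpoints in §4 is the shifting technique [4]. Section 5 combines linear-size sparsifiers [5, 10] with a potential argument adapted from light spanners [9, 21].

## 3. Stochastic buy-at-bulk

We work in the shortest-path metric $c$, since a cable between two vertices can be laid along a shortest path. We write $c(v,W)$ for the distance from $v$ to a set $W$, and $B(v,\gamma)$ for a closed ball. For a capacity vector $z$, let $c(z)=\sum_ec_ez_e$. We say that $z$ *supports* a flow if the total amount crossing each edge $e$, in both directions, is at most $z_e$.

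### 3.1. The relaxation

Let $\delta_j=\sigma_j/u_j$. Scan the types by increasing $\sigma$, keeping the first, and then each type whose $\delta$ is at most half that of the last one kept. Scan the survivors in reverse, keeping the first, and then each type whose $\sigma$ is at most half that of the last one kept. The remaining types $1,\dots,K$ satisfy
$$\sigma_{j+1}\ge2\sigma_j,\qquad \delta_{j+1}\le\delta_j/2 .$$
Moreover, each original type $(u,\sigma)$ has a remaining type $i$ with $\sigma_i\le2\sigma$ and $\delta_i\le2\sigma/u$. We set $\delta_{K+1}=0$.

For each *level* $j=1,\dots,K+1$ we solve a linear program $LP_j$ of polynomial size. Its variables are capacity vectors $z_j^0,z_j^1,\dots,z_j^m$ and, for each $k$ and $v\in S_k$, a probability distribution $\mu_j^{k,v}$ on $V$. It minimizes $c(z_j^0)+\sum_kw_kc(z_j^k)$, subject to the following for each $k$.

- **(R)** The vector $z_j^0+z_j^k$ supports a multicommodity flow in which each $v\in S_k$ sends $\delta_{j-1}d^k(v)$ units to destinations distributed as $\mu_j^{k,v}$.
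- **(B)** For each $v\in S_k$ separately, $z_j^0+z_j^k$ supports a flow taking the supplies $\sigma_j\mu_j^{k,v}$ to $r$.

For $j=1$ we omit (R) and concentrate $\mu_1^{k,v}$ at $v$. For $j=K+1$ we omit (B) and concentrate $\mu_{K+1}^{k,v}$ at $r$. Let $\Lambda_j$ be the optimum of $LP_j$, and let $\Lambda=\sum_j\Lambda_j$.

**Lemma 4** $\Lambda\le8\,OPT$.

**Proof:** Take an optimal solution. Each of its cables $(u,\sigma)$ contributes to the capacity vector of its stage and scenario: $\sigma_1$ at level $1$, $\min\{\delta_{j-1}u,\sigma_j\}$ at levels $2\le j\le K$, and $\delta_Ku$ at level $K+1$. With $i$ as above, these contributions total at most
$$\sum_{j\le i}\sigma_j+\sum_{j\ge i}\delta_ju\le8\sigma .$$

Feasibility at levels $1$ and $K+1$ is immediate. For another level $j$, put $M=\sigma_j/\delta_{j-1}$. An edge of total capacity $U$ in scenario $k$ has $z_j^0+z_j^k\ge\delta_{j-1}\min\{U,M\}$.

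Decompose an acyclic flow for scenario $k$ into paths. Call a vertex *heavy* if it is $r$ or if at least $M$ units leave it. Stop each path at its first heavy vertex, and let $\mu_j^{k,v}$ be the distribution of the stopping points of the flow from $v$. The stopped paths put at most $\min\{U,M\}$ on an edge, which gives (R). Each heavy vertex other than $r$ can send $M$ units to $r$ along path suffixes, again with load at most $\min\{U,M\}$. Averaging these flows gives (B). □

### 3.2. Two tools

The first tool is the ball-packing argument of [18, 24].

**Lemma 5** *Let $W\ne\emptyset$, and let the vertices $v$ of a set $A$ have radii $\gamma(v)\ge 0$. Suppose that $z$ gives capacity at least $1/2$ to every cut separating one of the balls $B(v,\gamma(v))$ from $W$. Then we can find $C\subseteq A$, and edges within $C\cup W$ of total length at most $8c(z)$ connecting $C$ to $W$, such that $c(v,C\cup W)\le4\gamma(v)$ for all $v\in A$.*

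**Proof:** Scan $A$ by increasing radius, adding $v$ to $C$ if $c(v,C\cup W)>4\gamma(v)$. The chosen balls are disjoint and avoid $W$. Contract each of them, and $W$, to a point.

Now $2z$ is feasible for the cut relaxation of Steiner tree on these points. A minimum spanning tree on the terminals costs at most twice any such fractional solution [15], so it costs at most $4c(z)$. After shortcutting, its edges join contracted sets directly. Moving their ends from the balls to the centers at most doubles their lengths, by the rule for choosing $C$. □

The second tool says that flow which travels far enough, in any direction, can be diverted to $W$. Define $z^W$ by adding to $z$, for each $v\notin W$, the capacity
$$\frac1{c(v,W)}\sum_{e\ni v}c_ez_e$$
on a link from $v$ to a fixed nearest vertex of $W$. The map $z\mapsto z^W$ is linear, and $c(z^W)\le3c(z)$.

**Lemma 6** *Let $0<\epsilon\le1$. Suppose $z$ supports a path flow in which every path starting at a vertex $s$ has length at least $\epsilon\,c(s,W)$. Then $(2/\epsilon)z^W$ supports a flow taking the same supplies to $W$.*

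**Proof:** For a path from $s\notin W$, let $s=v_0,\dots,v_p$ be its shortest prefix of length $\ell\ge\epsilon\,c(s,W)$. For $i<p$ we have $0<c(v_i,W)\le2c(s,W)$. Send the fraction
$$\frac{c(v_i,v_{i+1})}{\ell}\le\frac2\epsilon\cdot\frac{c(v_i,v_{i+1})}{c(v_i,W)}$$
of the path's flow along the prefix to $v_i$, and then over the link at $v_i$. Summing over paths shows that the links have enough capacity. □

### 3.3. LP rounding algorithm

**(1) Critical radii.** For $v\in S_k$, let $g_j^k(v)$ be the least radius of a ball around $v$ that holds at least half of $\mu_j^{k,v}$. For every $v\in V$, set
$$\gamma_j^k(v)=\min\Big\{c(v,r),\ \min_{l\ge j,\ s\in S_k}\big(c(v,s)+g_l^k(s)\big)\Big\}.$$
These functions are 1-Lipschitz and nondecreasing in $j$, and $\gamma_1^k=0$ on $S_k$. Put $\bar z_j^k=\sum_{l=j}^Kz_l^k/\sigma_l$ for $k=0,\dots,m$. Constraints (B) and (R) give the following for $1\le j\le K$.

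- **(P1)** Every cut separating $B(v,\gamma_j^k(v))$ from $r$ has capacity at least $1/2$ under $\bar z_j^0+\bar z_j^k$.
- **(P2)** The vector $z_{j+1}^0+z_{j+1}^k$ supports a path flow in which each $v\in S_k$ sends $\delta_jd^k(v)/2$ units along paths of length at least $\gamma_{j+1}^k(v)$.

**(2) First-stage radii.** Let $\rho_j(v)$ be the smaller of $c(v,r)$ and
$$\inf\Big\{s:\sum_{k:\,\gamma_j^k(v)\le s}w_k\ge1\Big\}.$$
This too is 1-Lipschitz and nondecreasing in $j$.

Let $E_j^k$ be the set of edges with an endpoint $u$ such that $\gamma_j^k(u)<\rho_j(u)$. For a fixed $u$, the scenarios satisfying this inequality have total weight less than one. Hence
$$\sum_{k:\,e\in E_j^k}w_k\le2\qquad\text{for every edge }e. \tag{1}$$

In scenario $k$, call $v$ *near* at level $j$ if $\gamma_j^k(v)<\rho_j(v)/8$, and *far* otherwise. Since both functions are 1-Lipschitz, we have:

- **(P3)** If $v$ is near at level $j$, then every edge with an endpoint in $B(v,\rho_j(v)/4)$ lies in $E_j^k$.

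**(3) Cores.** We now choose where each type of cable may end.

**Lemma 7** *We can find sets $W_j\subseteq W_j^k$, both decreasing in $j$, with $W_{K+1}=W_{K+1}^k=\{r\}$, such that for all $v$,*
$$c(v,W_j)\le4\rho_j(v),\qquad c(v,W_j^k)\le32\gamma_j^k(v). \tag{2}$$
*We can also find a connected graph $T_j$ on $W_j$, and edges $T_j^k$ extending it to a connected graph on $W_j^k$, with*
$$\sum_{j\le K}\sigma_j\Big(c(T_j)+\sum_kw_kc(T_j^k)\Big)=O(\Lambda).$$

**Proof:** Fix $j\le K$. If $\rho_j(v)<c(v,r)$, average (P1) over the scenarios with $\gamma_j^k(v)\le\rho_j(v)$, using coefficients at most $w_k$ that sum to one. This shows that $\bar z_j^0+\sum_kw_k\bar z_j^k$ gives capacity at least $1/2$ to every cut separating $B(v,\rho_j(v))$ from $r$. Lemma 5, with $A=V$ and $W=\{r\}$, yields $W_j$ and $T_j$.

In scenario $k$, far vertices already satisfy the second inequality of (2). Let $v$ be near. By (P1), half a unit can flow from $B(v,\gamma_j^k(v))$ to $r$. Each flow path has length at least $7\rho_j(v)/8$. Keep its shortest prefix of length at least $\rho_j(v)/8$. By (P3), these prefixes are supported by
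$$z=\bar z_j^0|_{E_j^k}+\bar z_j^k .$$
They start within distance $5\rho_j(v)$ of $W_j$. By Lemma 6, $80z^{W_j}$ carries half a unit from the ball to $W_j$. This vector does not depend on $v$. So Lemma 5, applied to the near vertices, yields $W_j^k$ and $T_j^k$ with $c(T_j^k)=O(c(z))$.

By (1), the weighted length built for level $j$ is $O(\sum_{l=j}^K\Lambda_l/\sigma_l)$. To make the cores nested, add to level $j$ everything built for higher levels. Since the $\sigma_j$ grow geometrically, the total is $O(\Lambda)$. □

Note that (2) implies $S_k\subseteq W_1^k$.

**(4) Fractional capacities.** We solve one more linear program. Its variables are capacities $x_j$ on pairs within $W_j$, and $y_j^k$ on pairs within $W_j^k$:
$$\min\ \sum_{j\le K}\delta_j\Big(c(x_j)+\sum_kw_kc(y_j^k)\Big)\quad\text{s.t.}\quad\sum_j(x_j+y_j^k)\text{ routes }d^k\text{ to }r\text{ for all }k. \tag{$LP_{cap}$}$$

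Let $\beta\ge1$ be such that every nonempty $W\subseteq V$ admits a random map $\pi:V\to W$ that fixes $W$ and satisfies $\mathbf E\,c(\pi u,\pi v)\le\beta\,c(u,v)$ for all $u,v$. The rounding theorems for 0-extension give $\beta=O(\log n/\log\log n)$ in general [12], and $\beta=O(1)$ for graphs excluding a fixed minor [8]. See also [13] for this form of the statements. The algorithm does not need these maps.

**Lemma 8** *The optimum of $LP_{cap}$ is $O(\min\{m^{1/3},\beta\})\,\Lambda$.*

This is the main lemma, and we prove it in §4.

**(5) Buying cables.** For the first stage we use the following tool, proved in §5.

**Lemma 9** *Let $x$ be a capacity vector on a finite metric whose minimum spanning tree has length $L_0$. In polynomial time we can find $x'$ that gives every cut at least as much capacity as $x$, satisfies $c(x')=O(c(x))$, and is supported on edges of total length $O(L_0)$.*

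Apply this to $x_j$ on $W_j$. In the first stage, buy $\lceil x_j'(e)/u_j\rceil$ cables of type $j$ on each edge $e$, and one more on each edge of $T_j$. This costs $O(\delta_jc(x_j)+\sigma_jc(T_j))$.

In scenario $k$, write the flow as a sum of signed flows, one supported by each $x_j$ and one by each $y_j^k$. It suffices to replace each part by a flow with the same net supply at every vertex. For the part on $x_j$, the max-flow min-cut theorem gives such a flow in $x_j'$.

Let $f$ be the part on $y_j^k$, measured in units of $u_j$. Buy one cable of type $j$ on each edge of $T_j^k$. Choose a spanning tree of $T_j\cup T_j^k$, and let $h$ be the flow on this tree with the same supplies as $f$. Then $(f,-h)$ is a circulation in the complete graph together with a parallel, zero-cost copy of the tree.

Constrain the flow on each tree edge to lie between $\lfloor-h_e\rfloor$ and $\lceil-h_e\rceil$, and find an integral minimum-cost circulation $(f',h')$. The flow $f'+h'+h$ has the same supplies as $f$. Its part $h'+h$ fits in the single cables on the tree. We buy cables for $f'$, at a cost of at most $\delta_jc(y_j^k)$.

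The total cost is $O(\Lambda)$ plus a constant times the optimum of $LP_{cap}$. Together with Lemmas 4 and 8, this proves Theorem 1.

## 4. Bounding the capacity cost

By duality, the optimum of $LP_{cap}$ equals $\sum_k\sum_vd^k(v)\phi_k(v)$ for some potentials $\phi_k:W_1^k\to\mathbb R$ with $\phi_k(r)=0$ and
$$\sum_k|\phi_k(u)-\phi_k(v)|\le\delta_jc(u,v)\qquad(u,v\in W_j), \tag{3}$$
$$|\phi_k(u)-\phi_k(v)|\le w_k\delta_jc(u,v)\qquad(u,v\in W_j^k). \tag{4}$$

Call $\psi:V\to\mathbb R^m$ *$(a,a')$-Lipschitz* if it is $a$-Lipschitz in the $\ell_1$ norm and each coordinate $\psi_k$ is $a'w_k$-Lipschitz. Suppose such a map vanishes on $W$, and $z^0+z^k$ routes supplies $b^k$ to $W$ for each $k$. Summing potential differences along the flows gives
$$\sum_k\sum_vb^k(v)\psi_k(v)\le a\,c(z^0)+a'\sum_kw_kc(z^k). \tag{5}$$

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [23]. Let $\phi_k^j$ be a $w_k\delta_j$-Lipschitz extension of $\phi_k|_{W_j^k}$ to $V$. In particular, $\phi_k^{K+1}=0$.

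### 4.1. Lipschitz majorants

Let $t=\lceil m^{1/3}\rceil$. For $y\in\mathbb R^{t^3}$, let $\|y\|_*$ be the sum of the $t^2$ largest absolute values of its entries. Then
$$\|y\|_1/t\le\|y\|_*\le\min\{\|y\|_1,\ t\|y\|_2,\ t^2\|y\|_\infty\}.$$
Let $\theta(y)$ be the mean of the $t^2$ largest entries of $y$, and define $\tau(y)=(y-\theta(y)\mathbf 1)_+$. We have $|\theta(y)-\theta(y')|\le\|y-y'\|_*/t^2$. It follows that $\tau(0)=0$ and
$$\tau(y)\ge y-\frac{\|y\|_*}{t^2}\mathbf 1,\qquad\|\tau(y)-\tau(y')\|_\infty\le2\|y-y'\|_\infty. \tag{6}$$
Each $\tau(y)$ has at most $t^2$ nonzero entries. Summing over the at most $2t^2$ coordinates where $\tau(y)$ or $\tau(y')$ is nonzero gives
$$\|\tau(y)-\tau(y')\|_1\le4\|y-y'\|_*. \tag{7}$$

Fix a set $J$ of levels, called *checkpoints*, that contains $K+1$. Let $i(j)$ be the least checkpoint that is at least $j$.

**Lemma 10** *There are maps $\psi^j:V\to\mathbb R^m$, with $\psi^{K+1}=0$, such that:*

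*(a) $\psi^j\ge\phi$ on $W_j$, with equality if $j\in J$;*

*(b) $\psi^j\le\psi^{j+1}$ on $W_{j+1}$;*

*(c) $\psi^j$ is $\big(O(t\delta_j+t^2\delta_{i(j)}),\,O(t\delta_j)\big)$-Lipschitz.*

**Proof:** We treat three classes of coordinates separately. For those with $w_k\le t^{-2}$, take $\psi_k^j=\phi_k^j$. Their weights sum to at most $t$, so all three properties hold.

The other classes are $t^{-2}<w_k\le t^{-1}$ and $w_k>t^{-1}$. Fix one of them, and let $\omega\in\{t^{-2},t^{-1}\}$ be its lower bound. Restrict $\phi$ to this class and pad it with zeros to $t^3$ coordinates. The padding is discarded at the end.

We claim that $\phi|_{W_j}$ has an extension $\xi^j$ to $V$ that is $t\delta_j$-Lipschitz in $\|\cdot\|_*$ and $t\omega\delta_j$-Lipschitz in $\|\cdot\|_\infty$.

- For $\omega=t^{-2}$, use the functions $\phi_k^j$. Each is $(\delta_j/t)$-Lipschitz, which gives both bounds.
- For $\omega=t^{-1}$, consider any sign vector $\varepsilon$. By (3), $\langle\varepsilon,\phi\rangle$ is $\delta_j$-Lipschitz on $W_j$. Extend it to a $\delta_j$-Lipschitz function $f_\varepsilon$ on $V$, and put $\xi^j=\mathbf E[\varepsilon f_\varepsilon]$ for uniformly random $\varepsilon$. Then $\xi^j=\phi$ on $W_j$. By Bessel's inequality, $\xi^j$ is $\delta_j$-Lipschitz in $\|\cdot\|_2$, which gives both bounds.

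For $j\in J$, set $\psi^j=\xi^j$. For $j\notin J$, write $i=i(j)$ and set
$$P^j(v)=2\sum_{l=j}^{i-1}\delta_l\,c(v,W_{l+1})+t\delta_i\,c(v,W_i),$$
$$\psi^j=\xi^i+\tau(\xi^j-\xi^i)+\frac{P^j}{t^2}\mathbf 1 .$$

For (a), let $j\notin J$ and $v\in W_j$. Let $v_l$ be a vertex of $W_l$ nearest to $v$, so that $v_j=v$ and $c(v_l,v_{l+1})\le2c(v,W_{l+1})$. Apply (3) along $v_j,\dots,v_i$, and use $\phi(v_i)=\xi^i(v_i)$. This gives $\|\phi(v)-\xi^i(v)\|_*\le P^j(v)$. Now (6) gives $\psi^j(v)\ge\phi(v)$.

Property (b) follows from (a) if $j\in J$. Otherwise it holds with equality. Indeed, on $W_{j+1}$ we have $\xi^j=\xi^{j+1}$, and $P^j$ equals $P^{j+1}$ if $j+1<i$ and zero if $j+1=i$.

For (c), note that $\xi^i$ is $t^2\delta_i$-Lipschitz in $\ell_1$, and that $P^j$ is $(4\delta_j+t\delta_i)$-Lipschitz. By (7), the $\ell_1$ constant of $\psi^j$ is at most
$$t^2\delta_i+8t\delta_j+t(4\delta_j+t\delta_i).$$
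By (6), each coordinate has constant at most $5t\omega\delta_j+(4\delta_j+t\delta_i)/t^2$. This is $O(tw_k\delta_j)$, because $w_k\ge\omega\ge t^{-2}$. □

### 4.2. Charging the dual solution

We first bound the travel that scenarios can pay for themselves.

**Lemma 11** *For every $j\le K$ and every level $l$,*
$$\sum_kw_k\sum_{v\in S_k\text{ near at level }l}\delta_jd^k(v)\min\{\gamma_{j+1}^k(v),\rho_l(v)/8\}\le4\Lambda_{j+1}.$$

**Proof:** In the flow of (P2), keep from each path of such a terminal its shortest prefix whose length reaches the stated minimum. By (P3), these prefixes lie in $E_l^k$. So the inner sum is at most $2c(z_{j+1}^0|_{E_l^k})+2c(z_{j+1}^k)$. Multiply by $w_k$, sum over $k$, and use (1). □

**Proof of Lemma 8:** Let $J$ consist of $K+1$ and the levels in a uniformly random residue class modulo $t$. Take the maps of Lemma 10, and put $G^j=(\psi^j-\psi^{j+1})_+$.

The functions $\phi_k^j$ and $\phi_k^{j+1}$ agree on $W_{j+1}^k$, and $\phi_k^j\le\psi_k^j$ on $W_j$. So (2) gives
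$$\phi_k^j(v)-\phi_k^{j+1}(v)\le O\big(w_k\delta_j\gamma_{j+1}^k(v)\big), \tag{8}$$
$$\phi_k^j(v)-\psi_k^j(v)\le O\big(tw_k\delta_j\rho_j(v)\big). \tag{9}$$
If $j\in J$, then (9) also bounds the absolute value of the difference.

Fix $k$ and $v\in S_k$. Call step $j\in\{1,\dots,K\}$ *deferred* if $v$ is near at some level in $[j+1,\,i(j+1)]$, and *shared* otherwise. Step $0$ counts as deferred. Define
$$U_j=\begin{cases}\phi_k^j(v)&\text{if step }j-1\text{ is deferred},\\ \psi_k^j(v)&\text{if step }j-1\text{ is shared}.\end{cases}$$
Then $U_1=\phi_k(v)$ and $U_{K+1}=0$, so $\phi_k(v)=\sum_j(U_j-U_{j+1})$. For each $j$, we bound the sum of $d^k(v)(U_j-U_{j+1})$ over all $k$ and $v$.

*Deferred steps.* Suppose step $j$ is deferred. If step $j-1$ is also deferred, then (8) bounds $U_j-U_{j+1}$.

If step $j-1$ is shared, then $v$ is far at all levels in $[j,i(j)]$. This forces $j\in J$, since otherwise $i(j)=i(j+1)$. It also gives $\rho_j(v)\le8\gamma_{j+1}^k(v)$, so the two-sided form of (9) can be combined with (8). In both cases,
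$$U_j-U_{j+1}\le O(1+t\,\mathbf 1_{j\in J})\,w_k\delta_j\gamma_{j+1}^k(v).$$
The terminal is near at one of the at most $t$ levels $l\in[j+1,i(j+1)]$. At that level, $\gamma_{j+1}^k(v)\le\gamma_l^k(v)<\rho_l(v)/8$. By Lemma 11, the deferred steps contribute at most $O(t+t^2\mathbf 1_{j\in J})\Lambda_{j+1}$.

*Shared steps.* Suppose step $j$ is shared, so that $v$ is far at level $j+1$. If step $j-1$ is also shared, then $U_j-U_{j+1}\le G_k^j(v)$.

If step $j-1$ is deferred, we must add the error (9). For $j\ge2$, the definitions force $v$ to be near at level $j$. For $j=1$ we have $\gamma_1^k(v)=0$, so either $v$ is near or $\rho_1(v)=0$ and there is no error. Moreover, $\gamma_{j+1}^k(v)\ge\rho_{j+1}(v)/8\ge\rho_j(v)/8$. By Lemma 11 with $l=j$, the errors total $O(t)\Lambda_{j+1}$.

It remains to sum $d^k(v)G_k^j(v)$ over the terminals that are far at level $j+1$. For these, $\gamma_{j+1}^k(v)\ge c(v,W_{j+1})/32$. By (P2) and Lemma 6, the vector $128(z_{j+1}^0+z_{j+1}^k)^{W_{j+1}}$ routes their supplies $\delta_jd^k(v)$ to $W_{j+1}$. By Lemma 10, $G^j$ vanishes on $W_{j+1}$ and obeys the bounds in (c). Hence (5) bounds the sum by
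$$O\big(t+t^2\delta_{i(j)}/\delta_j\big)\Lambda_{j+1}.$$

This last bound absorbs the earlier ones, because $\delta_{i(j)}=\delta_j$ for $j\in J$. Finally,
$$\mathbf E[\delta_{i(j)}/\delta_j]\le\frac1t\sum_{h\ge0}2^{-h}=\frac2t .$$
Summing over $j$ shows that the dual value is $O(t)\Lambda$.

For the bound $O(\beta)\Lambda$, make every level a checkpoint. Let $\psi^j=\mathbf E[\phi\circ\pi_j]$, where $\pi_j$ is the random map onto $W_j$. These maps satisfy (a) and (b), and by (3) and (4) they are $(\beta\delta_j,\beta\delta_j)$-Lipschitz. Repeat the argument above. Now (9) holds with $\beta$ in place of $t$, and each interval $[j+1,i(j+1)]$ is a single level. Every contribution is therefore $O(\beta)\Lambda_{j+1}$. □

## 5. Making the support light

We use the following result [10, Corollary 4]. Given a weighted graph on $q$ vertices with edge costs, one can deterministically find, in polynomial time, a reweighted subgraph with $O(q)$ edges in which no cut loses weight and the total cost grows by a factor of at most $3/2$.

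**Proof of Lemma 9:** We process scales $\ell$ that start at the minimum distance and grow by factors of 12 until they reach the diameter. We maintain a graph $H$ and a rooted tree $T\subseteq H$, both initially the minimum spanning tree. At the start of scale $\ell$:

- every vertex is within $H$-distance $\ell$ of $T$;
- every *long* edge of $T$, meaning one longer than $\ell$, belongs to the original tree.

*Trimming.* Delete each non-root vertex $v$ of $T$ for which every downward path from its parent through $v$ has length at most $2\ell$. Call the remaining tree $T'$. Each vertex $v$ of the metric has a representative $\bar v\in T'$ within $H$-distance $3\ell$.

Let $Q_0$ consist of the root, the vertices of degree other than two in $T'$, and the ends of the long edges of $T'$. Each non-root leaf of $T'$ either has a long parent edge or has lost more than $\ell$ of length below it. If $N_\ell$ is the number of long edges, then
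$$\ell|Q_0|=O\big(\ell+\ell N_\ell+c(T)-c(T')\big).$$

*Shortening.* Call $a\in T'$ *bent* if some $b(a)\in T'$ has $c(a,b(a))\le7\ell$ but lies at $T'$-distance more than $9\ell$ from $a$. Choose a maximal set $A$ of bent vertices at $T'$-distance more than $18\ell$ from each other and from $Q_0$. Every bent vertex is then within $T'$-distance $18\ell$ of $Q_\ell=Q_0\cup A$.

For $a\in A$, the vertices within $T'$-distance $9\ell$ of $a$ form a path $I_a$ of degree-two vertices. It extends more than $8\ell$ on each side of $a$ and avoids $b(a)$. These paths are disjoint.

Draw an arc $a\to a'$ when $b(a)\in I_{a'}$. Out-degrees are at most one, so this graph can be 3-colored, giving an independent set $A'$ with $|A'|\ge|A|/3$. For each $a\in A'$ in turn, add the edge $\{a,b(a)\}$ to the tree and to $H$. Earlier changes have not touched $I_a$ or removed $b(a)$, so the new cycle contains one whole side of $I_a$. Delete the edges and interior vertices of that side. This shortens the tree by more than $\ell$.

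The result is the next tree $T$. Every vertex is within $H$-distance $12\ell$ of it, and the new edges have length at most $7\ell$, so the invariants persist. The decreases in tree length telescope, and $\sum_\ell\ell(1+N_\ell)=O(L_0)$. Therefore
$$\sum_\ell\ell|Q_\ell|=O(L_0),\qquad c(H)=O(L_0).$$

*Rerouting.* Consider a pair $u,v$ with $\ell/12<c(u,v)\le\ell$, so that $c(\bar u,\bar v)\le7\ell$. If $\bar u$ and $\bar v$ are within $T'$-distance $9\ell$, move the capacity $x_{uv}$ onto a path in $H$ of length at most $15\ell$. Otherwise both representatives are bent. In that case, move the capacity onto a walk consisting of a path in $H$ from $u$ to $Q_\ell$, one pair within $Q_\ell$, and a path in $H$ to $v$. The two paths have length at most $21\ell$ each.

These moves decrease no cut and increase the cost by a constant factor. Finally, for each scale, sparsify the capacity placed on pairs within $Q_\ell$. What remains of it is supported on $O(|Q_\ell|)$ edges, each of length at most $43\ell$. So the whole support has length $O(L_0)$. □

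## 6. Risk-bounded network design

Since the ratio is a power of the number of scenarios, we can afford to satisfy half of them at a time.

**Proof of Theorem 3:** Let $Cq^{1/3}$ be the ratio of Theorem 1 on $q$ scenarios. Suppose $q$ scenarios remain to be served. Run the algorithm on them with $p_k=1/q$ and $\lambda_k=B_0/B_k$.

If the budgets are feasible, this instance has optimum at most $2B_0$. So if the returned solution costs more than $2Cq^{1/3}B_0$, we report infeasibility. Otherwise its first stage costs at most $2Cq^{1/3}B_0$, and the average of $\mathrm{cost}(Y^k)/B_k$ is at most $2Cq^{1/3}$. At least half of the scenarios thus have $\mathrm{cost}(Y^k)\le4Cq^{1/3}B_k$. Fix their recourse, buy the first-stage cables, and repeat with the other scenarios.

Later purchases only add capacity. The first stage costs at most $\sum_{h\ge0}2C(m/2^h)^{1/3}B_0=O(m^{1/3})B_0$ in total. □

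## 7. A tight example

**Proof of Theorem 2:** Let $m=t^3$ with $t\ge4$. Use one cable type with $u_1=\sigma_1=1$, and set all $w_k=1$, so that recourse is useless. Put $N=2^m$ and $b=N(N+1)$. Let $L$ be a sufficiently large multiple of $t$, and put $U=L^mN^{N+1}$.

*The base graph.* For $p\in\mathbb Z^m$, let $\hat p=(\langle\varepsilon,p\rangle)_{\varepsilon\in\{\pm1\}^m}\in\mathbb Z^N$. Khintchine's inequality gives $\|\hat p\|_1\ge N\|p\|_2/\sqrt2$.

Each $p\in\{1,\dots,L\}^m$ has a *box* $\hat p+\{0,\dots,N+1\}^N$ with *interior* $\hat p+\{1,\dots,N\}^N$. Let $Q$ be the union of the unit grid graphs on the boxes. Join each vertex of $Q$ to $r$ by an edge of length $NL$. In scenario $k$, each $p$ with $p_k=L$ contributes one unit of demand to each point of its interior.

Let each $p$ contribute capacity $1$ to every edge of its box, and $1/L$ to the root edge of every interior point. This costs at most $(e^2+1)U\le9U$. In scenario $k$, each interior point $v$ of $p$ sends $1/L$ to the root. It sends $(p_k-1)/L$ to $v-\hat e_k$, where $e_k$ is the $k$th unit vector, by changing the $N$ coordinates in order. For a fixed $p$, these paths are edge-disjoint and stay in the box. So the capacities serve every scenario.

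*Potentials.* Let $y(p)_k=(p_k-L+L/t)_+$ and $F(p)=\frac N{6t}\tau(y(p))$. Then $\|F(p)\|_1\le NL$. If $v$ and $v'$ lie in the boxes of $p$ and $p'$, then (7) gives
$$\|F(p)-F(p')\|_1\le\tfrac{2N}3\|p-p'\|_2\le\|\hat p-\hat p'\|_1\le\|v-v'\|_1+b. \tag{10}$$
Define $\phi(v)=F(p)$ for some $p$ whose box contains $v$.

For uniformly random $p$ with $p_k=L$,
$$\mathbf E\,\theta(y(p))\le\frac{\mathbf E\|y(p)\|_1}{t^2}\le\frac L{t^3}+\frac{L/t+1}2\le\frac{2L}{3t}.$$
Hence $\mathbf EF_k(p)\ge NL/(18t^2)$. The demands of all scenarios total $t^3U/(NL)$. For large $L$, (10) therefore gives
$$\sum_k\sum_vd^k(v)\phi_k(v)\ge\frac{t^3U}{NL}\Big(\frac{NL}{18t^2}-b\Big)\ge\frac{tU}{20}.$$

*The instance.* Replace $Q$ by a finite covering graph of girth greater than $tU$. One exists because free groups are residually finite. Every lifted vertex has a root edge of length $NL$. For each $v\in Q$, move its demands to a new vertex $[v]$, joined to all lifts of $v$ by edges of length $b$.

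Spreading the fractional solution evenly over the lifts gives $\Lambda_2\le9U+bt^3U/(NL)\le10U$. The demands are integers, so $\Lambda_1\le\Lambda_2$. Thus $\Lambda\le20U$.

Now take an integral solution of cost at most $tU$. Its unit edges form a forest. Root each tree, and regard its root as its own parent. Let each lift inherit $\phi$ from $Q$, and let $\psi$ at a lift be the average of $\phi$ over that lift and its next $b-1$ ancestors. Put $\psi([v])=\phi(v)$ and $\psi(r)=0$.

By (10), $\psi$ changes in $\ell_1$ by at most $2b/b=2$ along a forest edge, and by at most $2b$ along an edge at $[v]$. It changes by at most $NL$ along a root edge. Summing potential differences along the flows, as in (5), shows that the solution costs at least $tU/40$. □

## 8. Future work

Our analysis needs each scenario to scale all cable prices by one factor. It would be interesting to know what ratio is possible when every scenario has its own price list, or when there are more than two stages. On graphs excluding a fixed minor, our constant ratio applies only to the expected cost. We do not know whether all budgets can be met there within a constant factor.
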